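\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm,algorithmic,array,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\va{{\mathbf{a}}}\def\e{{\mathbf{e}}}\def\h{{\mathbf{h}}}
\def\p{{\mathbf{p}}}\def\q{{\mathbf{q}}}\def\vu{{\mathbf{u}}}
\def\vv{{\mathbf{v}}}\def\w{{\mathbf{w}}}\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}\def\z{{\mathbf{z}}}
\def\B{{\mathbf{B}}}\def\E{{\mathbf{E}}}\def\I{{\mathbf{I}}}
\def\Q{{\mathbf{Q}}}\def\U{{\mathbf{U}}}\def\X{{\mathbf{X}}}
\def\Y{{\mathbf{Y}}}\def\Z{{\mathbf{Z}}}
\newcommand{\mK}{\mathcal{K}}\newcommand{\mF}{\mathcal{F}}
\newcommand{\mU}{\mathcal{U}}\newcommand{\mW}{\mathcal{W}}
\newcommand{\mC}{\mathcal{C}}\newcommand{\mA}{\mathcal{A}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rank}{\mathrm{rank}}\newcommand{\conv}{\mathrm{conv}}
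\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}

\title{Hybrid Frank-Wolfe Algorithms:\\ Trading Projections for Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber recently showed that, under a complementarity condition and apart from a burn-in phase, a smooth convex function can be minimized to accuracy $\epsilon$ with $O(1/\sqrt{\epsilon})$ sparse projections and as many calls to a linear optimization oracle (LOO). His bound is the same for polytopes, the spectrahedron and nuclear-norm balls. We ask how many of the projections can be replaced with LOO calls, and find that the answer depends on the domain. (1) On high-dimensional polytopes given by oracles there is no trade-off. The optimal error with $P$ projections and $L$ LOO calls is of order $1/(P^2+L)$, even for randomized methods that know the objective. For deterministic methods the lower bound also covers sparse projections of every level, and holds under strict complementarity. Saving more than a constant factor in Garber's number of projections thus brings back the $1/\epsilon$ LOO calls of plain Frank-Wolfe. (2) On the matrix domains the two counts multiply. For every $1\le p\le O(1/\sqrt{\epsilon})$ we give an algorithm which, under Garber's assumptions and apart from a burn-in phase, uses $\tilde O(p)$ sparse projections, $\tilde O(1/(p\epsilon))$ LOO calls and $\tilde O(1/\sqrt{\epsilon})$ gradients. When the rank in the complementarity condition is large, this is optimal up to logarithmic factors among deterministic methods that query gradients in the span of their starting point and oracle answers.
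\end{abstract}

\section{Introduction}
This paper concerns the oracle complexity of the problem
\begin{align}\label{eq:prob}
\min_{\x\in\mK}f(\x),
\end{align}
where $f$ is convex and $\beta$-smooth on a Euclidean space and $\mK$ is a compact convex set of diameter at most $D$. The set $\mK$ will be either a polytope or one of two \emph{matrix domains}: the spectrahedron (positive semidefinite $n\times n$ matrices of trace one) and the unit nuclear norm ball in $\reals^{n\times n}$. For a target accuracy $\epsilon$ we write $T=\sqrt{\beta D^2/\epsilon}$.

There are two classical ways to access $\mK$. Accelerated methods such as FISTA \cite{fista} use $O(T)$ Euclidean projections. The Frank-Wolfe (FW) method \cite{fw,jaggi} uses $O(T^2)$ calls to a linear optimization oracle (LOO), and so does conditional gradient sliding (CGS) \cite{cgs}, which needs only $O(T)$ calls to the first-order (FO) oracle of $f$. An LOO call is often much cheaper than a projection. On the matrix domains it computes one singular vector pair instead of a full SVD.

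Garber \cite[Theorem 5]{garber25} combined the two approaches. His hybrid algorithm uses an LOO together with \emph{sparse projections}, that is, projections onto the faces of dimension at most $\hat r$ or onto the feasible matrices of rank at most $\hat r$. Suppose a complementarity condition holds with dimension $r\le\hat r$ and measure $\delta$ (Definition \ref{def:comp}). The algorithm then makes $O(T)$ sparse projections and $O(T)$ LOO calls, plus $O((\beta D/\delta)^2\log T)$ LOO calls in a burn-in phase. These counts do not depend on $r$, but the price of a sparse projection does, and for large $r$ the projections dominate the cost. One would therefore like to project only occasionally and take FW steps in between. For instance, do $\sqrt T$ projections and $T^{3/2}$ LOO calls suffice? We show that they do not on polytopes, and that up to logarithmic factors they do on the matrix domains.

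For polytopes given by oracles, we prove that a deterministic method with $P$ projections, sparse or exact, and $L$ LOO calls needs
\[
P=\Omega(\min\{r,T\})\qquad\textrm{or}\qquad L=\Omega(\min\{r,T^2\}).
\]
This holds for a known quadratic objective, under strict complementarity with an arbitrarily large measure $\delta$. For $r\ge T^2$ it determines the achievable pairs $(P,L)$ up to constants. In particular, $cT$ free projections, for a small constant $c$, do not improve the order of the LOO complexity of FW. In sufficiently high dimension we prove the same bound for randomized methods with exact projections.

For the matrix domains, we give an algorithm in which only $\tilde O(1+T/\sqrt s)$ of the sparse projections have level $s$ or more, simultaneously for all $s$. Computing the low-level ones with the LOO leaves $\tilde O(p)$ sparse projections and $\tilde O(T^2/p)$ LOO calls, for any $1\le p\le T$ and apart from a burn-in term. We also prove a lower bound that matches this up to logarithmic factors. Since these domains are known to the method, their oracles carry no information, and a lower bound has to restrict where gradients are evaluated. Ours applies when $r\ge T$, to deterministic methods that evaluate gradients in the linear span of the starting point and the oracle answers (Definition \ref{def:span}). This class contains FW, CGS, FISTA, Block-FW \cite{blockfw}, Garber's hybrid algorithm and ours. Table \ref{table:res} collects the bounds. We do not address whether the burn-in term is optimal, and we give no matching upper bound for polytopes when $r\ll T^2$.

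Earlier lower bounds for the LOO, such as \cite{jaggi,lan13} and the recent ones for strongly convex sets \cite{grimmer,pokutta} and online learning \cite{aggarwal}, do not allow projections. Indeed, the classical hard instance, which asks for the minimum-norm point of a simplex, is solved by one projection. Lower bounds for proximal oracles \cite{woodworth} do not give the method a separate and much larger budget of LOO calls. The closest result is due to Garber \cite{garber26}. For $\alpha$-strongly convex objectives minimized at a vertex, he shows that deterministic methods need $\Omega(\beta/(\alpha k))$ projections onto combinations of $k$ vertices. That bound vanishes as $k$ grows, so it says nothing about exact projections. We use two of its ingredients: a simplex whose vertices lie along a path and have private orthogonal components, and an exchange of late vertices for early ones. What we add is a way to make one polytope resist exact projections and quadratically many LOO calls at the same time. High dimension is necessary for such results, since in fixed dimension $O(\log(1/\epsilon))$ LOO calls suffice \cite{halbey}.

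Our algorithm builds on Nesterov's smoothing \cite{nesterov}, on corrective steps over a few stored points as in \cite{kfw}, and on the principle of accelerated gradient sliding \cite{lanouyang} that smoother terms can be refreshed less often. A product trade-off between dense and sparse operations also appears in randomized variance reduction for matrix games \cite{carmon}. The new ingredient is Lemma \ref{lem:lead}. It shows that if the support function of $\mK$ is smoothed at all scales, then the scale that gives the largest value has a low-rank gradient.

Section \ref{sec:prel} defines the oracles and the cost measure. Section \ref{sec:poly} proves the lower bound for polytopes, with the randomized case deferred to Appendix \ref{app:rand}. Section \ref{sec:matlow} proves the lower bound for the matrix domains, and Section \ref{sec:alg} presents the matching algorithm.

\begin{table}[t]\renewcommand{\arraystretch}{1.6}
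{\footnotesize
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Result & Domain & \#projections $P$ & \#LOO calls $L$\\ \hline
FW, CGS \cite{jaggi,cgs} & any & $0$ & $T^2$\\ \hline
FISTA \cite{fista} & any & $T$ (exact) & $0$\\ \hline
Hybrid algorithm of \cite{garber25} & polytopes, matrix & $T$ (sparse) & $T$\\ \hline
Lower bound, Corollary \ref{cor:poly} & polytopes & \multicolumn{2}{c|}{$P\ge\min\{r,T\}$ or $L\ge\min\{r,T^2\}$}\\ \hline
Lower bound, Corollary \ref{cor:mat} & matrix, $r\ge T$ & \multicolumn{2}{c|}{$P+L\ge T+\min\{T^2/(P+1),\sqrt r\,T\}$}\\ \hline
Corollary \ref{cor:alg}, $1\le p\le T$ & matrix & $p$ (sparse) & $T^2/p$\\ \hline
Corollary \ref{cor:alg}, $r\le T^2$ & matrix & $0$ & $\sqrt r\,T$\\ \hline
\end{tabular}
\end{center}}
\caption{Oracle counts for accuracy $\epsilon$, with $T=\sqrt{\beta D^2/\epsilon}$ and $\hat r=r$. Constants, logarithmic factors and burn-in terms are left out. Both lower bounds are for deterministic methods, and the second is for span methods.}\label{table:res}
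\end{table}

\section{Notation and Preliminaries}\label{sec:prel}
\subsection{Notation}
Vectors and matrices are set in boldface, and $\nm{\cdot}$ is the Euclidean (Frobenius) norm. The projection onto $\mK$ is $\Pi_\mK[\cdot]$. The optimal set of \eqref{eq:prob} is $\mathcal X^*$, the optimal value is $f^*$, and $\nabla f^*$ is the gradient of $f$ on $\mathcal X^*$, where it is constant. The \emph{error} of $\x$ is $f(\x)-f^*$ if $\x\in\mK$, and $+\infty$ otherwise.

To treat the two matrix domains together, we let $\sigma_i(\Y)$ be the $i$th largest eigenvalue of $\Y$ for the spectrahedron, and the $i$th largest singular value for the nuclear norm ball. In both cases $\max_{\X\in\mK}\ip{\Y,\X}=\sigma_1(\Y)$, and $\nm{\X}\le1$ on $\mK$. The diameter is at most $2$, and for these domains we simply take $T=\sqrt{\beta/\epsilon}$. The notation $\tilde O$ hides powers of $\log T$. In FO counts it also hides a factor $\log(2+\nm{\nabla f(\x_0)}/\beta)$, where $\x_0$ is the starting point.

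We shall use the standard inequality
\begin{align}\label{eq:coco}
f(\x)\ge f(\y)+\ip{\nabla f(\y),\x-\y}+\tfrac{1}{2\beta}\nm{\nabla f(\x)-\nabla f(\y)}^2 .
\end{align}
With $\y\in\mathcal X^*$ it gives $\nm{\nabla f(\x)-\nabla f^*}^2\le2\beta(f(\x)-f^*)$ for all $\x\in\mK$.

\subsection{Complementarity conditions, sparse projections and widths}
The next two definitions are those of \cite{garber25}.

\begin{definition}[complementarity]\label{def:comp}
Problem \eqref{eq:prob} satisfies $(r,\delta)$-complementarity, for $\delta>0$, in the following cases.
\begin{itemize}
\item $\mK$ is a polytope, some $r$-dimensional face $\mF$ contains $\mathcal X^*$, and every vertex $\vv\notin\mF$ satisfies $\ip{\vv-\x^*,\nabla f^*}\ge\delta\nm{\vv-\x^*}$ for some $\x^*\in\mathcal X^*$. The condition is \emph{strict} if $\mathcal X^*$ lies in the relative interior of $\mF$.
\item $\mK$ is a matrix domain and $\sigma_1(-\nabla f^*)-\sigma_{r+1}(-\nabla f^*)\ge\delta$.
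\end{itemize}
\end{definition}

\begin{definition}[sparse projection]
The sparse projection of level $k$, written $\widehat\Pi^k_\mK[\z]$, returns a point nearest to $\z$ among the points of $\mK$ that lie in a face of dimension at most $k$ (for polytopes) or have rank at most $k$ (for matrix domains).
\end{definition}

An LOO call at $\z$ returns an extreme point of $\mK$ that minimizes $\ip{\z,\cdot}$. Ties are broken by the oracles. A method starts from a feasible point and may change the type and the level of its calls at will. We compare different calls as follows.

\begin{definition}[width and cost]
An LOO call has \emph{width} $1$ and an exact projection has width $\infty$. A sparse projection of level $k$ has width $k+1$ on a polytope and width $k$ on a matrix domain. For an integer $m\ge1$, the \emph{$m$-cost} of a run with calls of widths $s_1,s_2,\dots$ is
\[
C_m=\sum_i\min\{s_i,m\}.
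\]
\end{definition}

A run with $P$ projections of any levels and $L$ LOO calls has $C_m\le L+mP$. When we bound the cost of a method, we mean that it stops before exceeding this bound, whatever answers it receives.

\section{Lower Bound for Polytopes}\label{sec:poly}
In this section the method knows $f$ completely and may compute anything, but it learns about $\mK$ only through the oracles.

Fix integers $1\le m\le M$ with $M$ even, and let $N=2mM$. We write points of $\reals\times\reals^d\times\reals^d$ as $\x=(\tau,\p,\q)$. Let $\e_1,\dots,\e_M$ be orthonormal vectors in the $\p$-component and $\va_1,\dots,\va_N$ orthonormal vectors in the $\q$-component. Split $\{1,\dots,N\}$ into $2M$ consecutive \emph{blocks} of size $m$, and define
\begin{align}\label{eq:vertices}
\w_b=\sum_{l=2}^{b}\e_{\lfloor l/2\rfloor},\qquad \vv_i=\w_b+\sqrt m\,\va_i\ \ \textrm{for $i$ in block $b$},\qquad \vv_0=(\sqrt M,\mathbf 0,\mathbf 0).
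\end{align}
The path $\w_1,\w_2,\dots$ runs through $\mathbf 0,\ \e_1,\ 2\e_1,\ 2\e_1+\e_2,\ 2\e_1+2\e_2,\dots$, taking every step twice. The two steps have different roles. From an odd block the rest of the path is orthogonal to its past, so an LOO call cannot see ahead. From an even block the next step repeats the previous one, and this will stop a projection from placing any weight further along.

Let $\mK_k=\conv\{\vv_0,\dots,\vv_k\}$ and $\mK=\mK_N$. The vertices are linearly independent, so $\mK$ is a simplex. Its squared diameter is at most $6M$. For a parameter $\gamma\ge1$, the objective is the $1$-smooth function $f(\tau,\p,\q)=\frac12\nm{\q}^2+\gamma\tau$.

For a convex combination $\x=\sum_i\lambda_i\vv_i$, let $\Lambda_b$ be the total weight on the blocks $b,b+1,\dots$, with $\Lambda_{2M+1}=0$. Then
\begin{align}
f(\x)&=\frac m2\sum_{i\ge1}\lambda_i^2+\gamma\sqrt M\lambda_0,\label{eq:fval}\\
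\nm{\x}^2&=M\lambda_0^2+m\sum_{i\ge1}\lambda_i^2+\sum_{l=1}^M(\Lambda_{2l}+\Lambda_{2l+1})^2.\label{eq:norm}
\end{align}

The following lemma limits how far one call can reach.

\begin{lemma}\label{lem:chain}
Let $k=2jm+u$ with $0\le j<M$ and $0\le u\le m$. Let $\z$ be orthogonal to $\va_i$ for all $i>k$ and to $\e_l$ for all $l>j$. For a call of width $s$ at $\z$, set
\begin{align}\label{eq:counter}
k'=\begin{cases}k+s&\textrm{if }u+s\le m,\\ 2(j+1)m&\textrm{otherwise.}\end{cases}
\end{align}
Then the call has a correct answer in $\mK_{k'}$.
\end{lemma}
\begin{proof}
Every $\vv_i$ with $i>k$ lies in a block $b\ge2j+1$, so $\ip{\z,\vv_i}=2\ip{\z,\e_1+\dots+\e_j}$ is the same for all of them. Since $k'\ge k+1$, this settles the case of an LOO call.

Now let $\x=\sum_i\lambda_i\vv_i$ be a correct answer to a projection of width $s$, that is, a point nearest to $\z$ among those with at most $s$ positive weights. Moving weight among the indices $i>k$ does not change $\ip{\z,\x}$, so it changes $\nm{\x-\z}^2$ exactly as it changes $\nm{\x}^2$.

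Suppose $s'$ of the weights with index $i>k$ are positive. Shift them, in order, to the indices $k+1,\dots,k+s'$. This preserves $\sum_i\lambda_i^2$ and does not increase any $\Lambda_b$. By \eqref{eq:norm} the new point is also a correct answer, and we are done if $k+s'\le k'$.

Otherwise we are in the second case of \eqref{eq:counter}, all weights in block $2j+2$ are positive, and $h:=\Lambda_{2j+3}>0$. Let $g$ be the total weight of block $2j+2$. Remove all weight from the later blocks and add $h/m$ to each weight in block $2j+2$. The support does not grow. The contribution of this block to $m\sum_i\lambda_i^2$ increases by $2gh+h^2$. The term $l=j+1$ of \eqref{eq:norm} decreases by $(g+2h)^2-(g+h)^2=2gh+3h^2$, and no other term increases. Hence $\nm{\x-\z}^2$ decreases by at least $2h^2$, a contradiction.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:poly}
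Let $\beta,D,\delta>0$, and let $1\le m\le M$ be integers with $M$ even. There are a convex $\beta$-smooth quadratic $f$ on $\reals^{6mM+1}$ and a starting point with the following property. For every deterministic method with $C_m<mM/2$, there is a simplex $\mK$ of diameter at most $D$, containing the starting point, such that strict $(2mM-1,\delta)$-complementarity holds and, for a suitable tie-breaking rule, the output has error at least
\[
\frac{\beta D^2}{24M^2}.
\]
\end{theorem}
\begin{proof}
By rescaling we may assume $\beta=1$ and $D^2=6M$. We use the construction above with $d=3mM$ and starting point $\vv_0$.

By \eqref{eq:fval} and the Cauchy-Schwarz inequality, $f(\x)\ge(1-\lambda_0)^2/(4M)+\lambda_0$ on $\mK$. It follows that $f^*=1/(4M)$, and that the unique minimizer $\x^*$ is the barycenter of the facet $\conv\{\vv_1,\dots,\vv_N\}$. Since $\ip{\vv_0-\x^*,\nabla f^*}=\gamma\sqrt M-1/(2M)$, strict $(N-1,\delta)$-complementarity holds once $\gamma$ is large enough in terms of $\delta$. In the same way,
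\begin{align}\label{eq:half}
f(\x)\ge\frac{(1-\lambda_0)^2}{2M}+\lambda_0\ge f^*+\frac1{4M}\qquad\textrm{for all }\x\in\mK_{N/2}.
\end{align}

We choose the vectors $\va_i,\e_l$ with a resisting oracle \cite{ny}. It keeps a counter $k=2jm+u$, initially $0$, and has fixed only $\va_1,\dots,\va_k$ and $\e_1,\dots,\e_j$. These vectors determine $\mK_k$. On a call of width $s$ it advances the counter to the value $k'$ in \eqref{eq:counter}. It fixes the additional vectors needed for $\mK_{k'}$, orthonormal to the earlier ones and orthogonal to all queries so far, including the current one. It then answers the call as if the feasible set were $\mK_{k'}$. A repeated call receives its earlier answer. When the method stops, the remaining vectors are fixed orthogonal to all queries and to the output. There are fewer than $mM/2$ calls, so $d=3mM$ leaves enough room for these choices. By Lemma \ref{lem:chain}, every answer is correct for the final set $\mK$.

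The index $j$ increases only when the calls made since its last increase have total width more than $m$. Such a group of calls has $m$-cost at least $m$. Hence at the end $j<M/2$, and so $k\le N/2$. If the output is feasible, then its weights $\lambda_i$ vanish for $i>k$, because it is orthogonal to these $\va_i$. By \eqref{eq:half} its error is at least $1/(4M)=D^2/(24M^2)$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $T\ge10$, $r\ge3$ and $\delta>0$. Suppose a deterministic method attains error $\epsilon$ on all polytope instances that satisfy strict complementarity with dimension at most $r$ and measure $\delta$. If it makes at most $P$ projections, sparse or exact, and at most $L$ LOO calls, then
\[
P=\Omega(\min\{r,T\})\qquad\textrm{or}\qquad L=\Omega(\min\{r,T^2\}).
\]
If all its calls have width at most $s$, then $P+L=\Omega(\min\{r,T^2\}/s)$.
\end{corollary}
\begin{proof}
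Let $M$ be the largest even integer not exceeding $\min\{T/5,(r+1)/2\}$, and let $m=\min\{M,\lfloor(r+1)/(2M)\rfloor\}$. Then $2mM-1\le r$ and $\beta D^2/(24M^2)>\epsilon$. Also $M=\Theta(\min\{r,T\})$ and $mM=\Theta(\min\{r,T^2\})$. By Theorem \ref{thm:poly}, some run has $C_m\ge mM/2$. Both claims follow, since $C_m\le L+mP$ in general and $C_m\le s(P+L)$ in the second case.
\end{proof}

The proof of Theorem \ref{thm:poly} relies on ties, which a randomized method could break. At the price of a higher dimension, the bound survives randomization.

\begin{theorem}\label{thm:rand}
Let $\beta,D>0$, and let $M$ be an even positive integer with $1+L+MP<M^2/2$. There is a convex $\beta$-smooth quadratic $f$, in dimension polynomial in $M$, with the following property. For every randomized method that makes at most $P$ exact projections and $L$ LOO calls, there are a polytope of diameter at most $D$ and a feasible starting point on which the error is at least $\beta D^2/(63M^2)$ with probability at least $0.9$.
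\end{theorem}

The proof is in Appendix \ref{app:rand}. For $P+L\ge1$ one can take $M=O(P+\sqrt L)$. On the other hand, FISTA attains error $O(\beta D^2/P^2)$ and FW attains error $O(\beta D^2/L)$. So the optimal dimension-independent error on polytopes is
\[
\Theta\left(\frac{\beta D^2}{P^2+L}\right),
\]
and it is attained by using only one of the two oracles.

\section{Lower Bound for Matrix Domains}\label{sec:matlow}
On a matrix domain, a call of width $s$ returns a matrix of rank at most $s$. We allow the method to choose this matrix freely.

\begin{definition}[span method]\label{def:span}
A span method maintains a linear space $\mW$ of matrices, initially spanned by its starting point. In a call of width $s$ it adds to $\mW$ any matrix of rank at most $s$. Between calls it may make any finite number of FO queries at points of $\mW$. Its other computations and its output are unrestricted.
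\end{definition}

The hard function will be a chain of directions, each of which can be followed only with updates of large total rank. The next lemma supplies these directions. Its proof counts sign patterns, in the manner of \cite{afr}. We use Warren's theorem \cite{warren} in the following form \cite[Theorem 6.2.1]{matousek}: if $d\ge\ell\ge2$, then $d$ real polynomials of degree at most $2$ in $\ell$ variables have at most $(100d/\ell)^\ell$ sign patterns in $\{-1,0,1\}^d$.

\begin{lemma}\label{lem:rigid}
Let $m\le m'$ and let $\mU\subset\reals^{m\times m'}$ be a subspace of dimension at most $mm'/2$. There is a unit-norm matrix $\U\perp\mU$ such that
\[
\ip{\U,\B}\le\tfrac78\dist(\B,\mU)\qquad\textrm{for all }\B\in\mU+\{\B':\rank(\B')\le m/400\}.
\]
\end{lemma}
\begin{proof}
Adding an element of $\mU$ to $\B$ changes neither side, so it suffices to consider $\rank(\B)\le k:=\lfloor m/400\rfloor$. If $k=0$, any unit $\U\perp\mU$ works. Otherwise let $\E_1,\dots,\E_d$ be an orthonormal basis of $\mU^\perp$, where $d\ge mm'/2$. Write $\B$ as a product of an $m\times k$ and a $k\times m'$ matrix. The numbers $\ip{\E_i,\B}$ are then quadratic polynomials in $\ell=k(m+m')\le d/100$ variables. They have at most $(100d/\ell)^\ell\le(10^4)^{d/100}<e^{d/8}$ sign patterns.

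By Hoeffding's inequality, a uniformly random $\xi\in\{-1,1\}^d$ agrees with a given pattern in more than $3d/4$ places with probability at most $e^{-d/8}$. So some $\xi$ agrees with every pattern in at most $3d/4$ places. Put $\U=d^{-1/2}\sum_i\xi_i\E_i$. Only the places of agreement contribute positively to $\ip{\U,\B}$. By the Cauchy-Schwarz inequality, $\ip{\U,\B}\le\sqrt{3/4}\,\dist(\B,\mU)$.
\end{proof}

We combine these directions with the smoothed-maximum construction of \cite{ny,guzman}.

\begin{theorem}\label{thm:mat}
Let $\mK$ be a matrix domain, let $\beta,\delta>0$, and let $m\ge1$, $M\ge2$ and $n>r\ge\max\{2m,8M\}$ be integers. For every deterministic span method with $C_m\le mM/800$, there is a convex $\beta$-smooth $f$ satisfying $(r,\delta)$-complementarity on which the output has error at least
\[
2^{-14}\frac{\beta}{mM^2}.
\]
\end{theorem}
\begin{proof}
Let $m'=r-m$, and let $\pi(\X)\in\reals^{m\times m'}$ be the submatrix of $\X$ in rows $1,\dots,m$ and columns $m+1,\dots,r$. The map $\pi$ increases neither norm nor rank. Set $\tau=1/(32\sqrt m\,M^{3/2})$ and $\kappa=\beta\tau/8$. For a convex $2$-Lipschitz function $\psi$ on $\reals^{m\times m'}$, define
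\[
g_\psi(\B)=\min_{\B'}\Big\{\kappa\psi(\B')+\frac\beta2\nm{\B-\B'}^2\Big\},\qquad f_\psi(\X)=g_\psi(\pi(\X))-\delta\sum_{i=1}^r\X_{ii}.
\]
Both functions are convex and $\beta$-smooth. The minimizer $\B'$, called the proximal point, satisfies $\nm{\B-\B'}\le2\kappa/\beta=\tau/4$ and $\nabla g_\psi(\B)=\beta(\B-\B')$.

\emph{The resisting oracle.} We divide the run into phases. At the start of phase $j$, let $\mU_j$ be the span of $\pi(\mW)$ and $\U_1,\dots,\U_{j-1}$, and let $\U_j$ be given by Lemma \ref{lem:rigid} for $\mU_j$. The phase ends with the first call that brings its total width above $m/400$. The last phase ends when the method outputs a matrix $\hat\X$. We then add $\hat\X$ to $\mW$, open one more phase $J$ with no calls or queries, and put $\mU_{J+1}=\mU_J+\mathrm{span}\{\U_J\}$.

Every phase that is ended by a call has $m$-cost more than $m/400$. There are thus fewer than $M/2$ of them, and so $J\le M$. For $j\le J$ we have $\dim\mU_j\le M+mM/800\le2mM\le mm'/2$, so the lemma does apply.

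Let $\Q_j$ be the orthogonal projector onto $\mU_{j+1}\cap\mU_j^\perp$. These spaces are mutually orthogonal, and the $j$th one contains $\U_j$. Define the convex $2$-Lipschitz functions
\[
\psi_j(\B)=\tfrac78\nm{\Q_j\B}-\ip{\U_j,\B}-j\tau,\qquad \tilde\psi_j(\B)=\tfrac78\dist(\B,\mU_j)-\ip{\U_j,\B}-j\tau .
\]
The function $\psi^{(j)}=\max\{\psi_1,\dots,\psi_{j-1},\tilde\psi_j\}$ is determined at the start of phase $j$. During this phase the oracle answers FO queries according to $f_{\psi^{(j)}}$. The final objective is $f=f_\psi$, where
\[
\psi=\max\{-2M\tau,\psi_1,\dots,\psi_J\}.
\]

\emph{Consistency.} Let $\X$ be a query in phase $j$ and $\B=\pi(\X)$. Then $\B\in\mU_{j+1}$, and $\B$ is the sum of an element of $\mU_j$ and a matrix of rank at most $m/400$. Put $\bar\psi=\max_{i\le j}\psi_i$. The functions $\psi^{(j)}$ and $\bar\psi$ agree on $\mU_{j+1}$, and neither increases when its argument is projected onto $\mU_{j+1}$. So they have the same proximal point at $\B$, with the same value there.

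Next, Lemma \ref{lem:rigid} gives $\psi_j(\B)\ge-j\tau$. The values $\psi_i(\B)=-i\tau$ for $i>j$ and the constant $-2M\tau$ are all at most $-(j+1)\tau$. By the Lipschitz bound, $\psi=\bar\psi$ on the ball of radius $\tau/4$ around $\B$, and this ball contains the proximal points of both. Hence the oracle returned the value and the gradient of $f$ at $\X$.

\emph{The optimum.} Let $\B^*=16M\tau\sum_{j\le J}\U_j$. Then $\psi_j(\B^*)=-2M\tau-j\tau$ for every $j$. So $\B^*$ is a global minimizer of $\psi$ and of $g_\psi$, with $g_\psi(\B^*)=-2M\kappa\tau$. Let $\B^*=\sum_i s_i\vu_i\vv_i^\top$ be an SVD. As $\B^*$ has $m$ rows, $\sum_is_i\le\sqrt m\nm{\B^*}\le1/2$. Let $\z_i=(\vu_i,\vv_i,\mathbf 0)\in\reals^n$, and let $\I_r$ be the projector onto the first $r$ coordinates. The matrix
\[
\X^*=\sum_is_i\z_i\z_i^\top+\Big(1-2\sum_is_i\Big)\frac{\I_r}{r}
\]
belongs to both matrix domains and has $\pi(\X^*)=\B^*$ and $\sum_{i\le r}\X^*_{ii}=1$. It therefore minimizes both terms of $f$ over $\mK$. Moreover $\nabla f^*=-\delta\I_r$, so $(r,\delta)$-complementarity holds.

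\emph{The error.} Since $\pi(\hat\X)\in\mU_J$, we have $\psi(\pi(\hat\X))\ge-J\tau\ge-M\tau$. Hence $g_\psi(\pi(\hat\X))\ge-\kappa\tau(M+\frac12)$. The error of $\hat\X$ is thus at least
\[
\kappa\tau\Big(M-\frac12\Big)\ge\frac{3}{32}M\beta\tau^2\ge2^{-14}\frac\beta{mM^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:mat}
Let $\mK$ be a matrix domain, $n>r\ge T\ge2^9$ and $\delta>0$. Suppose a deterministic span method attains error $\epsilon$ on all instances with $(r,\delta)$-complementarity. Then for every $1\le m\le\min\{r,T^2\}$, its worst-case $m$-cost is $\Omega(\sqrt m\,T)$. If it makes at most $P$ projections, sparse or exact, and at most $L$ LOO calls, then
\[
P+L=\Omega\left(T+\min\left\{\frac{T^2}{P+1},\ \sqrt r\,T\right\}\right).
\]
\end{corollary}
\begin{proof}
The cost $C_m$ is nondecreasing in $m$. At the loss of a constant factor we may therefore assume $m\le\min\{r/2,2^{-18}T^2\}$. The first claim is then Theorem \ref{thm:mat} with $M=\lfloor2^{-8}T/\sqrt m\rfloor$.

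Thus $L+mP\ge c\sqrt m\,T$ for all $m\le\bar m:=\min\{r,\lfloor T^2\rfloor\}$, with a universal $c>0$. Taking $m=1$ gives $P+L\ge cT$. Now let $m=\lceil(L+1)/(P+1)\rceil$. If $m\le\bar m$, then $2m(P+1)\ge c\sqrt m\,T$, and so
\[
P+L+1\ge m(P+1)\ge\frac{c^2T^2}{4(P+1)}.
\]
If $m>\bar m$, then $L\ge\bar mP$, and so $2L\ge c\sqrt{\bar m}\,T$.
\end{proof}

\section{A Matching Algorithm for Matrix Domains}\label{sec:alg}
Throughout this section $\mK$ is a matrix domain. As in \cite{garber25}, the algorithm receives a rank parameter $\hat r\ge1$ and does not know $r$ or $\delta$. It runs in epochs. An epoch starts from a point of error at most $\Delta\le2\beta$ and tries to halve this bound. Its parameters are
\begin{gather*}
J=\Big\lceil\log_4\frac{8\beta}\Delta\Big\rceil,\qquad \eta=\frac{\Delta}{2J+6},\qquad R=\sqrt{2\beta\Delta},\\
\alpha=\frac\eta{32R},\qquad\gamma=1-\alpha,\qquad N=\Big\lceil\frac1\alpha\ln\frac{4\beta}\eta\Big\rceil,\qquad\zeta=\frac\eta{2N}.
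\end{gather*}
For each \emph{scale} $j=0,\dots,J$, let $\mu_j=4^j\eta$ and
\[
h_j(\X)=\frac{\mu_j}2\nm{\X}^2+(J-j)\eta,\qquad H_j(\Y)=\max_{\X\in\mK}\{\ip{\Y,\X}-h_j(\X)\}.
\]
The function $H_j$ is $(1/\mu_j)$-smooth, and its gradient is the maximizer $\Pi_\mK[\Y/\mu_j]$ \cite{nesterov}. Scale $j$ is refreshed once every $2^j$ iterations, by a sparse projection of level
\[
k_j=\min\{96\cdot4^j,\hat r\}\ \ \textrm{for }j\le J-2,\qquad k_{J-1}=k_J=\hat r .
\]
The iterates are pairs $(\X_t,c_t)$, where $c_t\ge0$ records the penalties $h_j$ of the points from which $\X_t$ was formed. We write
\[
\Y_t=-\nabla f(\X_t),\qquad v_t=f(\X_t)+c_t,\qquad b_t=\ip{\Y_t,\X_t}-c_t .
\]

\begin{algorithm}[ht]
\caption{One epoch of multi-rate sparse projections}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE input: $\X_0\in\mK$ of error at most $\Delta\le2\beta$, rank parameter $\hat r$
\STATE $c_0\gets0$, $\bar\Y_0\gets\Y_0$, $\bar b_0\gets b_0$
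\FOR{$t=0,\dots,N-1$}
\FOR{all $j\in\{0,\dots,J\}$ such that $2^j$ divides $t$}
\STATE $\hat\Y_j\gets\gamma^{2^j}\bar\Y_t+(1-\gamma^{2^j})\Y_t$ \COMMENT{prediction of $\bar\Y_{t+2^j}$}
\STATE $\Z_j\gets\widehat\Pi^{k_j}_\mK[\hat\Y_j/\mu_j]$, \quad $\mA_j\gets\{(\X_t,c_t),\,(\Z_j,h_j(\Z_j))\}$
\ENDFOR
\STATE \label{line:corr} find $(\X_{t+1},c_{t+1})\in\conv\bigcup_j\mA_j$ such that $v_{t+1}\le v_t$ and\\ \qquad $\ip{\Y_{t+1},\X}-c\le b_{t+1}+\zeta$ \ for all $(\X,c)\in\bigcup_j\mA_j$
\STATE $\bar\Y_{t+1}\gets\gamma\bar\Y_t+\alpha\Y_{t+1}$, \quad $\bar b_{t+1}\gets\gamma\bar b_t+\alpha b_{t+1}$
\ENDFOR
\RETURN $\X_N$ and $\Gamma=\sigma_1(\bar\Y_N)-\bar b_N$ \COMMENT{one LOO call}
\end{algorithmic}
\end{algorithm}

Line \ref{line:corr} asks for an approximate minimizer of $f(\X)+c$ over the convex hull of $2J+2$ stored points. It makes no oracle calls to $\mK$.

\subsection{A key lemma: leading scales have low rank}
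Many of the sparse projections in Algorithm \ref{alg:epoch} may differ from the exact ones. The next lemma shows that those which matter are exact. We say that scale $j$ is \emph{leading} at $\Y$ if $H_j(\Y)\ge\max_iH_i(\Y)-\eta/7$.

We need two standard facts. First, $\X=\Pi_\mK[\Y/\mu]$ is obtained by thresholding the spectrum of $\Y$. That is, $\sigma_i(\X)=\max\{\sigma_i(\Y)-\theta,0\}/\mu$, where the threshold satisfies
\begin{align}\label{eq:theta}
\theta=\ip{\Y-\mu\X,\X}=\max_{\Z\in\mK}\ip{\Y-\mu\X,\Z}.
\end{align}
Second, the Hoffman-Wielandt and Mirsky inequalities \cite{bhatia} state that
\begin{align}\label{eq:mirsky}
\sum_i(\sigma_i(\Y)-\sigma_i(\Y'))^2\le\nm{\Y-\Y'}^2.
\end{align}

\begin{lemma}\label{lem:lead}
Suppose scale $j$ is leading at $\Y$ and $\nm{\Y-\Y'}\le2^j\eta/16$. Let $\X'=\Pi_\mK[\Y'/\mu_j]$.
\begin{enumerate}
\item[(a)] If $j\le J-2$, then $\rank(\X')\le96\cdot4^j$.
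\item[(b)] If $\sigma_1(\Y)-\sigma_{r+1}(\Y')\ge\Delta/2$, then $\rank(\X')\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\X=\Pi_\mK[\Y/\mu_j]$ and $q=\mu_j\nm{\X}^2$, and let $\theta,\theta'$ be the thresholds of $\X,\X'$. By \eqref{eq:theta}, $H_j(\Y)=\theta+q/2-(J-j)\eta$. If $j\ge1$, then using $\X$ in the definition of $H_{j-1}$ gives $H_{j-1}(\Y)\ge H_j(\Y)+\frac38q-\eta$. Since $j$ is leading, $q\le\frac{64}{21}\eta$. This also holds for $j=0$, where $q\le\eta$. Therefore $\nm{\X}\le2^{1-j}$, and
\begin{align}\label{eq:Hmax}
\max_iH_i(\Y)\le H_j(\Y)+\frac\eta7\le\theta+\frac53\eta-(J-j)\eta .
\end{align}
The map $\Y\mapsto\Y-\mu_j\Pi_\mK[\Y/\mu_j]$ is nonexpansive, so \eqref{eq:theta} also gives
\begin{align}\label{eq:thetaprime}
\theta'\ge\ip{\Y'-\mu_j\X',\X}\ge\theta-\nm{\Y-\Y'}\nm{\X}\ge\theta-\frac\eta8 .
\end{align}

For (a), let $k=48\cdot4^j$. We may assume $2k\le n$. Let $\Z\in\mK$ be the average of the $k$ leading unit rank-one components of $\Y$. Then $\nm{\Z}^2=1/k$ and $\ip{\Y,\Z}\ge\sigma_k(\Y)$, so
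\[
H_{j+2}(\Y)\ge\sigma_k(\Y)-\frac\eta6-(J-j-2)\eta .
\]
Comparing with \eqref{eq:Hmax} yields $\sigma_k(\Y)\le\theta-\eta/6$. By \eqref{eq:mirsky}, some $i\in\{k+1,\dots,2k\}$ has $|\sigma_i(\Y)-\sigma_i(\Y')|\le\nm{\Y-\Y'}/\sqrt k\le\eta/96$. Hence $\sigma_{2k}(\Y')\le\theta-\eta/6+\eta/96<\theta'$, and so $\rank(\X')<2k$.

For (b), note that $H_0(\Y)\ge\sigma_1(\Y)-(J+\frac12)\eta$. With \eqref{eq:Hmax} and \eqref{eq:thetaprime} this gives
\[
\theta'\ge\sigma_1(\Y)-(J+3)\eta=\sigma_1(\Y)-\Delta/2\ge\sigma_{r+1}(\Y').\qedhere
\]
\end{proof}

\subsection{Convergence analysis}
\begin{lemma}\label{lem:epoch}
Algorithm \ref{alg:epoch} always returns $f(\X_N)-f^*\le\Gamma$. Suppose in addition that $\hat r\ge n$, or that $(r,\delta)$-complementarity holds with $r\le\hat r$ and $\Delta\le\delta^2/(13\beta)$. Then $\Gamma\le\Delta/2$.
\end{lemma}
\begin{proof}
Since $c_t\ge0$ and $v_t$ is nonincreasing, $f^*\le f(\X_t)\le v_t\le v_0\le f^*+\Delta$. For $\X^*\in\mathcal X^*$ and $t\le N$, convexity gives
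\[
f^*\ge v_t+b_t-\ip{\Y_t,\X^*}\ge f(\X_N)+b_t-\ip{\Y_t,\X^*}.
\]
Averaging with the weights that define $\bar\Y_N$ and $\bar b_N$ proves the first claim.

For the second claim we track $u_j(t)=H_j(\bar\Y_t)-\bar b_t$ and $u(t)=\max_ju_j(t)$.

\emph{One period.} Fix $1\le t\le N$ and a scale $j$ that is leading at $\bar\Y_t$. Let $s$ be the largest multiple of $2^j$ smaller than $t$, and let $\hat\Y_j,\Z_j$ be the matrices computed at iteration $s$. By \eqref{eq:coco}, all $\Y_i$ and their convex combinations lie within distance $R$ of $-\nabla f^*$. Both $\hat\Y_j$ and
\begin{align}\label{eq:unroll}
\bar\Y_t=\gamma^{t-s}\bar\Y_s+\sum_{i=s+1}^t\alpha\gamma^{t-i}\Y_i
\end{align}
are such combinations, and both put weight at least $\gamma^{2^j}$ on $\bar\Y_s$. Hence
\begin{align}\label{eq:close}
\nm{\bar\Y_t-\hat\Y_j}\le2R(1-\gamma^{2^j})\le2^{j+1}\alpha R=2^j\eta/16 .
\end{align}
In the case of complementarity we have $\delta\ge\frac52R$ and $\Delta\le R$, so \eqref{eq:mirsky} gives $\sigma_1(\bar\Y_t)-\sigma_{r+1}(\hat\Y_j)\ge\delta-2R\ge\Delta/2$. In either case, Lemma \ref{lem:lead} shows that $\Pi_\mK[\hat\Y_j/\mu_j]$ has rank at most $k_j$. It therefore equals $\Z_j$, and the smoothness of $H_j$ yields
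\[
H_j(\bar\Y_t)\le\ip{\bar\Y_t,\Z_j}-h_j(\Z_j)+\mathcal E,\qquad \mathcal E:=\frac{\nm{\bar\Y_t-\hat\Y_j}^2}{2\mu_j}.
\]
Line \ref{line:corr} guarantees $\ip{\Y_i,\Z_j}-h_j(\Z_j)\le b_i+\zeta$ for $s<i\le t$. Also $\ip{\bar\Y_s,\Z_j}-h_j(\Z_j)\le H_j(\bar\Y_s)$. Averaging these inequalities as in \eqref{eq:unroll} gives
\begin{align}\label{eq:period}
u_j(t)\le\gamma^{t-s}u_j(s)+\zeta+\mathcal E .
\end{align}
By \eqref{eq:close} we always have $\mathcal E\le\eta/512$.

At the end of a period, when $t=s+2^j$, a second bound is available. Line \ref{line:corr} applied to the stored pair $(\X_s,c_s)$, together with \eqref{eq:coco}, gives
\[
\nm{\Y_i-\Y_s}^2\le2\beta(v_s-v_i+\zeta)\le2\beta(v_s-v_t+\zeta)\qquad\textrm{for }s<i\le t .
\]
In this case $\bar\Y_t-\hat\Y_j=\sum_{i=s+1}^t\alpha\gamma^{t-i}(\Y_i-\Y_s)$, so
\begin{align}\label{eq:end}
\mathcal E\le\lambda(v_s-v_t+\zeta),\qquad\textrm{where }\lambda:=\frac{\alpha^2\beta}\eta=\frac{\eta}{2048\Delta}\le1 .
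\end{align}

\emph{Induction.} Let $B_t=4\beta\gamma^t+\lambda(v_0-v_t)+2t\zeta$. We claim that for all $t\le N$,
\[
\textrm{(i) }u(t)\le B_t+\eta/512,\qquad\textrm{(ii) }u_j(t)\le B_t\textrm{ whenever $2^j$ divides $t$}.
\]
Every $\Z\in\mK$ satisfies $f^*\le f(\Z)\le f(\X_0)-\ip{\Y_0,\Z-\X_0}+2\beta$. Hence $u(0)\le\Delta+2\beta\le B_0$, which settles $t=0$.

Now let $t\ge1$. For $s<t$ we have $\gamma^{t-s}B_s\le B_t-\lambda(v_s-v_t)-2\zeta$. To get (i), apply \eqref{eq:period} to a scale that attains $u(t)$, and use (ii) at time $s$. For (ii), suppose $2^j$ divides $t$. If $j$ is leading at $\bar\Y_t$, then \eqref{eq:period}, \eqref{eq:end} and (ii) at time $s=t-2^j$ give $u_j(t)\le B_t$. If $j$ is not leading, then $u_j(t)<u(t)-\eta/7\le B_t$ by (i). This proves the claim.

Finally, $B_N\le\eta+\eta/2048+\eta$, so $u(N)\le\frac52\eta$. Therefore
\[
\Gamma\le u_0(N)+(J+\tfrac12)\eta\le(J+3)\eta=\Delta/2.\qedhere
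\]
\end{proof}

The complete algorithm is as follows. One FW step of length one gives a point of error at most $\Delta=2\beta$. While $\Delta>\epsilon$, run Algorithm \ref{alg:epoch} from the current point. If $\Gamma\le\Delta/2$, move to $\X_N$. Otherwise compute a point of error at most $\Delta/2$ with CGS, which takes $O(\sqrt{\beta/\Delta})$ FO calls and $O(\beta/\Delta)$ LOO calls \cite{cgs}. Then halve $\Delta$.

\begin{theorem}\label{thm:alg}
Let $\mK$ be a matrix domain and $T=\sqrt{\beta/\epsilon}\ge2$. The complete algorithm is a deterministic span method, and it returns a point of error at most $\epsilon$ after $\tilde O(T)$ FO calls. All its sparse projections have level at most $\hat r$. For every $s\ge1$, the number of those with level at least $s$ is
\begin{align}\label{eq:profile}
O\left(\frac{T\log^2T}{\sqrt s}+\log^3T\right).
\end{align}
If $(r,\delta)$-complementarity holds with $r\le\hat r$, it makes $O(\log T+\min\{\beta^2/\delta^2,T^2\})$ LOO calls. If $\hat r\ge n$, it makes $O(\log T)$ LOO calls with no complementarity assumption.
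\end{theorem}
\begin{proof}
The error bound follows from the first claim of Lemma \ref{lem:epoch}. There are $O(\log T)$ epochs, each with one LOO call. By the second claim, CGS is never invoked if $\hat r\ge n$, and under complementarity it is invoked only when $\Delta>\max\{\epsilon,\delta^2/(13\beta)\}$. Summing a geometric series gives the LOO bounds.

In one epoch $N=O(J^22^J)$, and scale $j$ is refreshed $\lceil N/2^j\rceil$ times. A level $k_j\ge s$ requires $96\cdot4^j\ge s$ or $j\ge J-1$. So the epoch makes $O(J^2(2^J/\sqrt s+1))$ sparse projections of level at least $s$. Each value of $J$ occurs in at most two epochs, and $2^J=O(T)$. Summing gives \eqref{eq:profile}.

It remains to implement line \ref{line:corr}. Suppose a pair in $\conv\bigcup_j\mA_j$ violates the second condition for some stored $(\X,c)$. A step of size $\zeta/(4\beta)$ towards $(\X,c)$ then decreases the objective $f(\X)+c$ by more than $\zeta^2/(8\beta)$, by smoothness and $D\le2$. So it suffices to minimize this objective over the hull to accuracy $\zeta^2/(8\beta)$, and to keep the better of the result and $(\X_t,c_t)\in\mA_0$.

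In terms of the weights, this is a convex problem over a simplex of dimension $2J+1$. Since $h_j=O(\beta)$ on $\mK$, its objective varies by $V=O(\beta+\nm{\nabla f(\x_0)})$, where $\x_0$ is the overall starting point. The ellipsoid method \cite{ny} solves it with $O(J^2\log(JV\beta/\zeta^2))=\tilde O(1)$ FO calls, all at points of the hull. The total number of FO calls, including those of CGS, is therefore $\tilde O(T)$. All of them are made at convex combinations of the starting point and oracle answers, so the algorithm is a span method.
\end{proof}

\begin{corollary}\label{cor:alg}
In the setting of Theorem \ref{thm:alg}, suppose $(r,\delta)$-complementarity holds with $r\le\hat r$. For every $1\le p\le T$, a deterministic span method attains error $\epsilon$ with $\tilde O(T)$ FO calls, $\tilde O(p)$ sparse projections of level at most $\hat r$, and
\[
\tilde O\left(T^2/p\right)+O\left(\beta^2/\delta^2\right)
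\]
LOO calls. If $\hat r\le T^2$, then $\tilde O(\sqrt{\hat r}\,T)+O(\beta^2/\delta^2)$ LOO calls suffice with no projections. If $\hat r\ge n$, the same statements hold without complementarity and without the term $\beta^2/\delta^2$.
\end{corollary}
\begin{proof}
A sparse projection of level $k$ thresholds the $k$ leading components of its argument \cite{blockfw,garber25}. These components can be found with $k$ LOO calls by deflation, and the projection is a linear combination of the answers. Do this for all projections of level at most $m$. By \eqref{eq:profile}, it adds $\sum_{s\le m}\tilde O(1+T/\sqrt s)=\tilde O(m+\sqrt m\,T)$ LOO calls and leaves $\tilde O(1+T/\sqrt m)$ projections. Now take $m=\lceil T^2/p^2\rceil$, or take $m=\hat r$, in which case no projection is left.
\end{proof}

The same sum shows that, apart from the burn-in term, the algorithm of Theorem \ref{thm:alg} has $C_m=\tilde O(\sqrt m\,T)$ for all $m\le T^2$ at once. By Corollary \ref{cor:mat}, when $r\ge T$ this one schedule of ranks is optimal among deterministic span methods, up to logarithmic factors, for every $m\le\min\{r,T^2\}$.

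\appendix
\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}
We hide the construction by a random rotation, as in \cite{woodworth}. To make the ties of Lemma \ref{lem:chain} robust, we replace each vertex with a small, nearly round polytope whose radius decreases with the index.

\emph{The instance.} Use \eqref{eq:vertices} with $m=M$, dropping $\vv_0$ and the coordinate $\tau$. Thus $N=2M^2$, $f=\frac12\nm{\q}^2$ and $\nm{\vv_i}\le\sqrt{5M}$. Let $(\e_l)$ and $(\va_i)$ be independent, uniformly random orthonormal families. Set
\[
\rho=\frac1{30\sqrt M},\qquad\rho_i=\rho\Big(2-\frac iN\Big),\qquad\zeta=\frac{c}{M^4},
\]
where $c>0$ is a sufficiently small universal constant. Fix a polytope $\mC$ that lies between the balls of radii $1-\zeta^2/2$ and $1$ around the origin. For a unit vector $\y$, any maximizer $\vu$ of $\ip{\y,\cdot}$ over $\mC$ satisfies $\ip{\y,\vu}\ge1/2$ and $\nm{\vu-\y}\le\zeta$. Redefine
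\[
\mK_k=\conv\bigcup_{i=1}^k(\vv_i+\rho_i\mC),\qquad\mK=\mK_N .
\]
The points of $\mK_k$ are exactly those of the form $\sum_{i\le k}\lambda_i\vv_i+\bar\rho\vu$, with convex weights $\lambda_i$, with $\bar\rho=\sum_i\lambda_i\rho_i\in[\rho,2\rho]$, and with $\vu\in\mC$. The squared diameter of $\mK$ is at most $7M$, and $f^*\le1/(4M)$. We may assume that LOO queries are nonzero. The LOO returns the lexicographically smallest minimizer.

Since $\rho_k-\rho_i\ge\rho/N$ for $i>k$, we have the following criterion. Let $\y$ be a unit vector and $\bar\vv\in\conv\{\vv_1,\dots,\vv_k\}$. If
\begin{align}\label{eq:crit}
\ip{\y,\vv_i-\bar\vv}<\frac{\rho}{2N}=\frac{1}{120M^{5/2}}\qquad\textrm{for all }i>k,
\end{align}
then $\ip{\y,\cdot}$ has the same maximizers over $\mK$ as over $\mK_k$.

\emph{A simulated run.} Start the method at $\vv_1$, with counter $k=1$. On each call, advance the counter to the value $k'$ in \eqref{eq:counter} and answer as if the feasible set were $\mK_{k'}$. The starting point counts as one LOO call. Since $1+L+MP<M^2/2$, the final counter is at most $N/2$, as in the proof of Theorem \ref{thm:poly}.

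When the counter is $k=2jm+u$, call the vectors $\va_i$ with $i>k$ and $\e_l$ with $l>j$ \emph{hidden}. Say that a vector $\z$ is \emph{good} at that time if its inner product with each hidden vector is at most $\zeta\nm{\z}$ in absolute value. Let $\mathcal G$ be the event that
\begin{itemize}
\item each query is good just before its call,
\item for each projection, the difference between the query and the answer is good just after the call, and
\item the output is good at the end.
\end{itemize}
Each of these vectors is a function of the method's random bits and of the vectors that are not hidden at the time in question. Given this information, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality, each required bound fails with probability at most $1/((d-N)\zeta^2)$. A union bound gives $\Pr(\mathcal G)\ge0.9$ for some $d$ polynomial in $M$.

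We now show that on $\mathcal G$ all answers are correct for $\mK$, so that the simulated run is the true run.

\emph{LOO calls.} For a query $\z$, take $\y=-\z/\nm{\z}$ and $\bar\vv=\vv_{k+1}$. For $i>k'$, the vector $\vv_i-\bar\vv$ is a combination of vectors hidden before the call, whose coefficients have absolute sum at most $4M$. So $\ip{\y,\vv_i-\bar\vv}\le4M\zeta$, and \eqref{eq:crit} holds for $\mK_{k'}$.

\emph{Projections.} Here $k'=2(j+1)m$. Let $\x=\Pi_{\mK_{k'}}[\z]$. If $\x=\z$, the answer is correct. Otherwise write $\z=\x+t\y$ with $t>0$ and $\nm{\y}=1$. Then $\x$ maximizes $\ip{\y,\cdot}$ over $\mK_{k'}$, and it suffices to show that it does so over $\mK$. Let $\bar\vv$ be the average of the $\vv_l$ in block $2j+2$, and let
\[
\h=\e_{j+1}-\frac1{\sqrt m}\sum_{l\textrm{ in block }2j+2}\va_l .
\]
Then $\nm{\h}=\sqrt2$, and $\h$ is orthogonal to $\vv_1,\dots,\vv_{k'}$. Write $\x=\sum_{i\le k'}\lambda_i\vv_i+\bar\rho\vu$. The vector $\vu$ maximizes $\ip{\y,\cdot}$ over $\mC$, so $\nm{\vu-\y}\le\zeta$. We have
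\[
\ip{\h,\z}=(\bar\rho+t)\ip{\h,\y}+\bar\rho\ip{\h,\vu-\y}.
\]
Since $\z$ was good before the call, $|\ip{\h,\z}|\le2\sqrt M\zeta\nm{\z}\le2\sqrt M\zeta(\sqrt{5M}+\bar\rho+t)$. Hence
\[
|\ip{\h,\y}|\le2\sqrt M\zeta\Big(1+\frac{\sqrt{5M}}\rho\Big)+2\zeta=O(M^{3/2}\zeta).
\]
For $i>k'$, the vector $\vv_i-\bar\vv-\h$ is a combination of vectors still hidden after the call, whose coefficients have absolute sum at most $3M$. As $\y$ is good after the call, $\ip{\y,\vv_i-\bar\vv}=O(M^{3/2}\zeta)$. For small enough $c$ this gives \eqref{eq:crit} for $\mK_{k'}$, and so $\x=\Pi_\mK[\z]$.

\emph{The error.} Suppose that $\mathcal G$ holds and the output $\hat\x=(\hat\p,\hat\q)$ is feasible. Let $\va=N^{-1/2}\sum_{i\le N}\va_i$. Feasibility gives $\ip{\va,\hat\x}\ge1/\sqrt{2M}-2\rho$. At least half of the $\va_i$ are hidden at the end, so
\[
\ip{\va,\hat\x}\le\frac{\nm{\hat\q}}{\sqrt2}+\sqrt N\zeta\nm{\hat\x}\le\frac{\nm{\hat\q}}{\sqrt2}+\rho .
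\]
It follows that
\[
f(\hat\x)-f^*\ge\Big(\frac1{\sqrt{2M}}-3\rho\Big)^2-\frac1{4M}\ge\frac1{9M}.
\]
Averaging over the random families gives one instance on which the error is at least $1/(9M)$ with probability at least $0.9$. Scaling $\mK$ by $D/\sqrt{7M}$ and $f$ by $\beta$ completes the proof. \qed

\end{document}
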